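# Marginals of the Matching Pursuit Energy Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching pursuit in a Gabor dictionary defines a positive time-frequency energy distribution, which has the correct total mass but not the correct marginals. We ask how much it retains of the location of the signal energy, for complex Gaussian atoms with continuous scale, time and frequency. If each selected atom is a local maximum of the correlation, we prove that both marginals have exactly the second moments of the signal, and also its first moments when the second ones are finite. Among real Schwartz windows, only Gaussians have this property. No regular dictionary with finitely many parameters conserves, at each iteration, both the bandwidth and a time moment of order three or more. For any fixed optimality factor, we also prove that in the semiclassical limit this distribution and the Wigner distribution carry the same energy on every strictly monotone arc. The pursuit is therefore asymptotically exact for sums of smooth chirps, even if they cross. Along a pure tone it recovers the total energy, but it may give the wrong profile.

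## 1 Introduction

A population map is not validated by checking that its inhabitants add up to the right number. They must also be drawn where they live. The same is expected of a time-frequency energy density. The usual test is to require marginals equal to the instantaneous power and to the energy spectrum of the signal. Wigner [15] proved that no positive quadratic distribution passes this test. A spectrogram already fails on the second moments, to which it adds those of its window [1].

Mallat and Zhang [11], and independently Qian and Chen [12], introduced a non-linear alternative. The signal is expanded over Gaussian atoms by a greedy algorithm, and the Wigner distributions of these atoms are added. It is shown in [11] that the total energy is correct, and observed that the marginals are not. Later studies described pre-echoes [5], biases due to the dictionary grid [2], and "dark energy" carried by atoms that cancel each other [14]. To our knowledge, no identity beyond the balance of total energy was known, nor any theorem that places the energy of a complete pursuit on the instantaneous frequency curves of a signal.

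We ask which part of the marginal properties survives, and whether the discarded interference terms move the energy away from its true location. Section 2 shows that the energy transferred across a given instant is bounded by the energy of the atoms that overlap it. Section 3 proves that the local optimization of atom parameters, proposed in [11] to improve the match, creates four further conservation laws. They give both marginals exactly, up to second order.

Section 4 studies long signals. In the limit, the pursuit neither adds nor removes energy on a strictly monotone arc of the time-frequency plane, whatever else the signal contains. Horizontal and vertical segments are true exceptions. Section 5 shows that the conservation laws cannot be extended to other quadratic quantities, to other windows, or to higher orders in both variables with a larger dictionary.

### Notations

The inner product of $\mathbf L^2(\mathbf R)$ is $\langle f,h\rangle=\int f\bar h$, and $\mathcal S$ is the Schwartz space. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $\mathcal Ff=\hat f/\sqrt{2\pi}$. The Wigner distribution is
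$$Wf(t,\omega)=\frac1{2\pi}\int f(t+\tau/2)\,\bar f(t-\tau/2)\,e^{-i\omega\tau}d\tau .$$
It satisfies $W(\mathcal Ff)(t,\omega)=Wf(-\omega,t)$. As operators, $t$ is the multiplication by $t$ and $\omega=-i\,d/dt$. The letter $C$ denotes absolute constants.

## 2 Interference Terms of a Matching Pursuit

Let $g(t)=2^{1/4}e^{-\pi t^2}$. For $\gamma=(s,u,\xi)\in\mathbf\Gamma=\mathbf R^+\times\mathbf R^2$ and $h\in\mathbf L^2(\mathbf R)$, we define
$$g_\gamma(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}s\Big)e^{i\xi t},\qquad \|h\|_{\mathcal D}=\sup_{\gamma\in\mathbf\Gamma}|\langle h,g_\gamma\rangle| .\tag{1}$$
The supremum is attained, because $g_\gamma$ tends weakly to $0$ when $\gamma$ leaves the compact subsets of $\mathbf\Gamma$.

A matching pursuit with optimality factor $\alpha\in(0,1]$ starts from $R^0f=f$. It selects atoms $g_n=g_{\gamma_n}$, with $\gamma_n=(s_n,u_n,\xi_n)$, such that
$$c_n=\langle R^nf,g_n\rangle,\qquad |c_n|\ge\alpha\|R^nf\|_{\mathcal D},\qquad R^{n+1}f=R^nf-c_ng_n .\tag{2}$$
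It stops if a residue vanishes. For every $f\in\mathbf L^2(\mathbf R)$, one has $\|R^nf\|\to0$ and $\sum_n|c_n|^2=\|f\|^2$. This is Theorem 1 of [11], which adapts a proof of Jones [8]. The energy distribution and its time marginal are
$$Ef(t,\omega)=\sum_n|c_n|^2\,Wg_n(t,\omega),\qquad m_f(t)=\sum_n|c_n|^2\,|g_n(t)|^2 .\tag{3}$$

The transform $\mathcal F$ maps $g_{(s,u,\xi)}$ to $g_{(2\pi/s,\xi,-u)}$, up to a constant of modulus one. It thus maps a pursuit of $f$ to a pursuit of $\mathcal Ff$. Each statement about time has a counterpart in frequency, with the same proof.

We define the interference of iteration $n$ and its primitive by
$$I_n(t)=2\,\mathrm{Re}\big(c_ng_n(t)\,\overline{R^{n+1}f(t)}\big),\qquad J_n(x)=\int_{-\infty}^xI_n(t)\,dt .$$
Then
$$|R^nf|^2=|c_n|^2|g_n|^2+I_n+|R^{n+1}f|^2 .\tag{4}$$
Summing in the order of the iterations gives
$$|f|^2-m_f=\sum_nI_n\quad\text{in }\mathbf L^1(\mathbf R).\tag{5}$$
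Since $R^{n+1}f$ is orthogonal to $g_n$, we have $\int I_n=0$. Sturm and Shynk [13] studied the resulting global balance between constructive and destructive interference. We need to locate this interference.

The norm $\|R^{n+1}f\|$ may be much larger than $|c_n|$, so the Cauchy-Schwarz inequality gives no summable bound. The greedy rule (2) implies instead
$$\|R^{n+1}f\|_{\mathcal D}\le\|R^nf\|_{\mathcal D}+|c_n|\le2|c_n|/\alpha .\tag{6}$$
The next lemma converts this into a local estimate. It is a quantitative form of the classical description of Hölder regularity by the heat kernel.

**Lemma 1** *For all $h\in\mathbf L^2(\mathbf R)$, $\xi\in\mathbf R$ and $x<y$,*
$$\Big|\int_x^yh(t)e^{-i\xi t}dt\Big|\le\tfrac52\,\sqrt{y-x}\;\|h\|_{\mathcal D}.$$

**Lemma 2** *For any pursuit with optimality factor $\alpha$,*
$$|J_n(x)|\le\frac{10}\alpha|c_n|^2e^{-\pi(x-u_n)^2/s_n^2},\tag{7}$$
$$|J_n(y)-J_n(x)|\le\frac{36}\alpha|c_n|^2\sqrt{|y-x|/s_n}.\tag{8}$$

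Both lemmas are proved in Appendix A. Integrating (5) and inserting (7) proves our first result.

**Theorem 1** *Let $f\in\mathbf L^2(\mathbf R)$ be decomposed with optimality factor $\alpha$. For every $x$,*
$$\Big|\int_{-\infty}^x\big(|f|^2-m_f\big)\,dt\Big|\le\frac{10}\alpha\sum_n|c_n|^2e^{-\pi(x-u_n)^2/s_n^2}.\tag{9}$$

The right side is computed from the selected atoms alone. If an instant lies in a gap between the blobs of $Ef$, the energy on each side of it is nearly correct. Integrating (9) over $x$ bounds the transport distance between $|f|^2$ and $m_f$ by $10\alpha^{-1}\sum_n|c_n|^2s_n$.

## 3 Conservation of Duration and Bandwidth

We call a pursuit *refined* if each $\gamma_n$ is a local maximum of $\gamma\mapsto|\langle R^nf,g_\gamma\rangle|$ in $\mathbf\Gamma$. Every pursuit with $\alpha=1$ is refined. Local maxima are also the target of the Newton search in [11]. The gain in correlation produced by such searches was analyzed in [7]. We show that they also cancel moments of the interference.

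The density $|g_n|^2$ is Gaussian, with mean $u_n$ and variance $\sigma_n^2=s_n^2/4\pi$. For a fixed $n$, let
$$y=\frac{t-u_n}{\sigma_n},\qquad M_k=\frac1{c_n}\int y^k\,R^{n+1}f(t)\,\bar g_n(t)\,dt .$$

**Lemma 3** *In a refined pursuit, $M_0=M_1=\mathrm{Re}\,M_2=0$ and $|M_2|\le1$. In particular*
$$\int I_n\,dt=\int t\,I_n\,dt=\int t^2I_n\,dt=0 .\tag{10}$$

Proof: we already know that $M_0=0$. For small real $x$, the function $e^{xy^2}g_n$ is a multiple of an atom close to $g_n$. Its norm is $1+x+O(x^2)$, and its inner product with $R^nf$ is $c_n(1+x+xM_2+O(x^2))$. Local maximality gives $\mathrm{Re}\,M_2=0$.

For small complex $z$, the function $e^{\bar zy}g_n$ is also a multiple of a nearby atom, and its norm is $e^{(\mathrm{Re}\,z)^2}$. Hence
$$\big|e^{z^2/2}+M_1z+\tfrac12M_2z^2+O(|z|^3)\big|\le e^{(\mathrm{Re}\,z)^2}.$$
The first order gives $M_1=0$. Since $2(\mathrm{Re}\,z)^2=|z|^2+\mathrm{Re}(z^2)$, the second order gives $\mathrm{Re}(M_2z^2)\le|z|^2$ in every direction, so $|M_2|\le1$. Finally $\int y^kI_n\,dt=2|c_n|^2\,\mathrm{Re}\,M_k$, which proves (10). □

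The mechanism is that $tg_n$ and $t^2g_n$ are tangent to the set of multiples of atoms. An analogous tangency condition gives the invariants of the Dirac-Frenkel variational principle in quantum dynamics [10]. For a pursuit, one must also exclude that part of a moment escapes to infinity with the vanishing residue. Lemma 2 does this.

**Theorem 2** *Let $f\in\mathbf L^2(\mathbf R)$ be decomposed by a refined pursuit, with any optimality factor. The following identities hold in $[0,+\infty]$:*
$$\iint t^2Ef=\sum_n|c_n|^2\Big(u_n^2+\frac{s_n^2}{4\pi}\Big)=\int t^2|f(t)|^2dt,\tag{11}$$
$$\iint\omega^2Ef=\sum_n|c_n|^2\Big(\xi_n^2+\frac{\pi}{s_n^2}\Big)=\frac1{2\pi}\int\omega^2|\hat f(\omega)|^2d\omega .\tag{12}$$
*If (11) is finite, then $\iint t\,Ef=\int t|f|^2dt$, and $\|tR^nf\|$ decreases to $0$. If (12) is finite, then $\iint\omega\,Ef=\frac1{2\pi}\int\omega|\hat f|^2d\omega$, and $\|(R^nf)'\|$ decreases to $0$. If both are finite, then*
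$$\Big|\iint t\omega\,Ef-\mathrm{Im}\int t\,f'(t)\bar f(t)\,dt\Big|\le\|f\|^2 .\tag{13}$$

The proof is in Appendix B. The second term in (13) is the mixed moment of $Wf$. For a signal of unit energy, $Ef$ and $Wf$ thus have the same center and the same variances. Their covariances differ by at most $1$, however large the product of duration and bandwidth.

Identity (12) also shows that $f$ belongs to the Sobolev space $\mathbf H^1$ if and only if $\sum_n|c_n|^2(\xi_n^2+s_n^{-2})<\infty$. A refined pursuit then converges in $\mathbf H^1$, and hence uniformly.

The marginals are also accurate to second order locally. Let $\varphi$ be a bounded $C^3$ function with a bounded third derivative. By (10), we can subtract from $\varphi$ its Taylor polynomial of degree two at $u_n$ without changing $\int\varphi I_n$. An integration by parts and (7) yield, for a refined pursuit,
$$\Big|\int\varphi\,\big(|f|^2-m_f\big)\,dt\Big|\le\frac{\|\varphi'''\|_\infty}\alpha\sum_n|c_n|^2s_n^3 .$$

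## 4 Chirps, Tones and Impulses

Moments are global quantities. In applications, one reads from $Ef$ the position of ridges and the energy along them. Local maxima of Gabor correlations on a chirp were studied by Gribonval [4]. We consider the energy deposited by all the iterations together, including those that correct earlier ones. In this section the pursuit need not be refined. It may, for example, be restricted to the discrete sub-dictionary of [11, Theorem 2].

Let $(f_\varepsilon)$ be bounded in $\mathbf L^2(\mathbf R)$, where $\varepsilon$ runs through a sequence that tends to $0$. We observe the time-frequency plane at the scale $1/\varepsilon$. After extracting a subsequence, there are finite positive measures $\mu$ and $\nu$ such that, for all $a\in C_c^\infty(\mathbf R^2)$,
$$\iint a(\varepsilon t,\varepsilon\omega)\,Wf_\varepsilon\to\int a\,d\mu,\qquad\iint a(\varepsilon t,\varepsilon\omega)\,Ef_\varepsilon\to\int a\,d\nu .\tag{14}$$
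The existence and positivity of $\mu$, called the Wigner measure, are proved in [3, 9]. The existence of $\nu$ follows from the positivity and bounded mass of $Ef_\varepsilon$.

A *strictly monotone arc* is the graph of a continuous, strictly monotone function on a compact interval. The interval may be reduced to a point.

**Theorem 3** *Suppose that all the $f_\varepsilon$ are decomposed with the same optimality factor $\alpha>0$, and that (14) holds. Then $\nu(B)=\mu(B)$ whenever $B$ is a Borel subset of a strictly monotone arc, or a complete horizontal or vertical line.*

The proof is in Appendix C. It shows that, at this scale, an interference term moves energy only along the long axis of its atom. An atom whose rescaled length tends to zero moves nothing. An atom of positive rescaled length is horizontal or vertical. It crosses a thin neighborhood of a strictly monotone arc over a short interval, where (8) limits the transfer.

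No sparsity or separation is assumed, and the signal may contain noise. In the limit, the pursuit creates no strictly monotone ridge that is absent from $\mu$.

We apply this result to
$$f_\varepsilon(t)=\sqrt\varepsilon\,\sum_{j=1}^JA_j(\varepsilon t)\,e^{i\phi_j(\varepsilon t)/\varepsilon^2}.\tag{15}$$

**Corollary 1** *Let $A_j\in\mathbf L^2(\mathbf R)$, and let the $\phi_j$ be real $C^2$ functions such that $\phi_j'\ne\phi_k'$ almost everywhere for $j\ne k$. Suppose that each $\phi_j$ is either affine or satisfies $\phi_j''\neq0$ almost everywhere. Fix $\alpha>0$. Then*
$$d\mu=\sum_j|A_j(t)|^2\,\delta(\omega-\phi_j'(t))\,dt\,d\omega ,\tag{16}$$
*and every limit $\nu$ is carried by the graphs of the $\phi_j'$. It coincides with $\mu$ on the part of the $j$-th graph where $\phi_j''\neq0$. If $\phi_j$ is affine, it gives the mass $\|A_j\|^2$ to the line $\omega=\phi_j'$. If no phase is affine, then for every bounded continuous $a$,*
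$$\lim_{\varepsilon\to0}\iint a(\varepsilon t,\varepsilon\omega)\,Ef_\varepsilon=\sum_j\int a(t,\phi_j'(t))\,|A_j(t)|^2dt .$$

For sums of chirps, both rescaled marginals are therefore asymptotically exact. The components may cross and their amplitudes may be discontinuous.

Strict monotonicity cannot be dropped from Theorem 3. Let $A\neq0$ vanish on an interval $[t_0,t_1]$, and let $f_\varepsilon(t)=\sqrt\varepsilon A(\varepsilon t)e^{i\omega_0t/\varepsilon}$. Dilating and modulating a fixed pursuit of $A$ gives a pursuit of $f_\varepsilon$, for which
$$\iint a(\varepsilon t,\varepsilon\omega)\,Ef_\varepsilon=\iint a(t,\omega_0+\varepsilon^2\omega)\,EA(t,\omega)\to\int a(t,\omega_0)\,m_A(t)\,dt .$$
Since $m_A>0$ everywhere, the segment $[t_0,t_1]\times\{\omega_0\}$ has positive mass for $\nu$ and zero mass for $\mu$. The Fourier transform gives the same example for impulses. A pursuit is thus asymptotically exact on chirps, which resemble none of its atoms, but not on modulated tones.

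## 5 Other Moments, Windows and Dictionaries

Let $A$ be a continuous symmetric operator on $\mathcal S$. Theorem 2 proves that
$$\langle Af,f\rangle=\sum_n|c_n|^2\langle Ag_n,g_n\rangle\tag{17}$$
when $A$ is $1$, $t$, $t^2$, $\omega$ or $\omega^2$. The next theorem shows that this list is complete, and that it is specific to the Gaussian window.

**Theorem 4** *Let the dictionary (1) be generated by a real window $g\in\mathcal S$ of norm one. Suppose that (17) holds for every $f\in\mathcal S$ and every pursuit with $\alpha=1$.*

*(i) If $g(t)=2^{1/4}e^{-\pi t^2}$, then $A$ is a real linear combination of $1,t,t^2,\omega,\omega^2$.*

*(ii) If $A=t^2$ or $A=\omega^2$, then $g$ is a Gaussian.*

One could hope to obtain more moments by adding parameters to the atoms. We call a dictionary *regular* if it is a smooth map $\theta\mapsto g_\theta$ from an open subset of $\mathbf R^d$ to the unit vectors of $\mathcal S$, such that
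$$g_\theta,\quad ig_\theta,\quad\partial_1g_\theta,\ \dots,\ \partial_dg_\theta$$
are linearly independent over $\mathbf R$. We denote their real span by $T_\theta$.

We say that the dictionary *conserves* $A$ if
$$\langle Af,f\rangle=|c|^2\langle Ag_\theta,g_\theta\rangle+\langle Ar,r\rangle,\qquad c=\langle f,g_\theta\rangle,\quad r=f-cg_\theta,\tag{18}$$
for every $f\in\mathcal S$ and every local maximum $\theta$ of $|\langle f,g_\theta\rangle|$. By (4) and (10), the Gabor dictionary conserves the five operators above.

**Theorem 5** *Let $P$ and $Q$ be real polynomials of degree at least two. If a regular dictionary conserves both $P(t)$ and $Q(\omega)$, then $P$ and $Q$ have degree exactly two.*

Appendix D proves both theorems. The obstruction in Theorem 5 is that polynomials of higher degree generate an infinite dimensional Lie algebra. It is reminiscent of Groenewold's obstruction to quantization [6], which also appears just beyond degree two.

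## 6 Conclusion

The energy distribution of a Gabor matching pursuit retains much more than the total energy. For a refined pursuit, its marginals are exact up to second order, which is the highest order that a regular dictionary can conserve in both variables. For any fixed optimality factor, it is asymptotically exact on strictly monotone arcs.

These results concern complex atoms in continuous time. We have not treated sampled signals or real atoms, and Theorem 2 requires that the scale be optimized continuously. Two questions remain open. We give no rate of convergence in Corollary 1, and we do not know whether all the moments of $Ef$ are finite when $f\in\mathcal S$.

## Appendix A: *Proof of Lemmas 1 and 2*

To prove Lemma 1, we normalize $\|h\|_{\mathcal D}=1$. Let $H$ be a primitive of $h_\xi(t)=h(t)e^{-i\xi t}$, and let $P_s(t)=s^{-1}e^{-\pi t^2/s^2}$. Definition (1) gives
$$\|h_\xi*P_s\|_\infty\le2^{-1/4}s^{-1/2}.$$
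We have $\partial_sP_s=\frac s{2\pi}P_s''$, $P_s=P_{s/\sqrt2}*P_{s/\sqrt2}$ and $\|P_s'\|_1=2/s$. Therefore
$$|\partial_s(H*P_s)|=\frac s{2\pi}\big|(h_\xi*P_{s/\sqrt2})*P'_{s/\sqrt2}\big|\le\frac{\sqrt2}\pi s^{-1/2}.$$
Since $H$ is continuous and grows at most like $|t|^{1/2}$, the function $H*P_s$ tends pointwise to $H$ as $s\to0$. Hence $|H-H*P_s|\le\frac{2\sqrt2}\pi\sqrt s$, and
$$|H(y)-H(x)|\le\frac{4\sqrt2}\pi\sqrt s+2^{-1/4}s^{-1/2}(y-x).$$
The choice $s=(y-x)/2$ gives the constant $4/\pi+2^{1/4}<5/2$. □

To prove Lemma 2, we drop the index $n$. We write $g_\gamma(t)=G(t)e^{i\xi t}$ and $r=R^{n+1}f$, and we set $H(t)=\int_x^tr(v)e^{-i\xi v}dv$. Lemma 1 and (6) give
$$|H(t)|\le5\alpha^{-1}|c|\sqrt{|t-x|}.$$

Suppose that $x\ge u$. Since $\int I=0$,
$$J(x)=-2\,\mathrm{Re}\Big(\bar c\int_x^\infty GH'\Big)=2\,\mathrm{Re}\Big(\bar c\int_x^\infty G'H\Big).$$
On $[x,\infty)$, the function $G$ decreases and satisfies $G(t)\le G(x)e^{-\pi(t-x)^2/s^2}$. Thus
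$$\int_x^\infty|G'|\sqrt{t-x}\,dt=\int_x^\infty\frac{G(t)\,dt}{2\sqrt{t-x}}\le\frac{2^{1/4}\,\Gamma(1/4)}{4\pi^{1/4}}\,e^{-\pi(x-u)^2/s^2}.$$
The last constant is less than $1$, which proves (7). The case $x\le u$ is symmetric.

For $x<y$, an integration by parts gives
$$|J(y)-J(x)|\le2|c|\Big(G(y)+\int_x^y|G'|\Big)\sup_{[x,y]}|H| .$$
The parenthesis is at most $3\cdot2^{1/4}s^{-1/2}$, which proves (8). □

## Appendix B: *Proof of Theorem 2*

Let $w_n=\int t^2|g_n|^2=u_n^2+s_n^2/4\pi$. The function $t^2I_n$ is integrable, so (4) and (10) imply
$$\|tR^nf\|^2=|c_n|^2w_n+\|tR^{n+1}f\|^2 .$$
Consequently $\sum_n|c_n|^2w_n\le\|tf\|^2$. This proves (11) when the sum is infinite.

Suppose that the sum is finite, and let $\varphi_L(t)=\min(t^2,L^2)$. By (5),
$$\int\varphi_L|f|^2-\int\varphi_L\,m_f=\sum_n\int\varphi_LI_n=-\sum_n\int_{-L}^L2x\,J_n(x)\,dx .$$
By (7), the $n$-th term is bounded by $C\alpha^{-1}|c_n|^2w_n$, uniformly in $L$. As $L\to\infty$, this term tends to $\int t^2I_n=0$. We apply dominated convergence on the right and monotone convergence on the left, and obtain (11).

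Applied to $R^Nf$, identity (11) gives $\|tR^Nf\|^2=\sum_{n\ge N}|c_n|^2w_n$, which decreases to $0$. Equations (4) and (10) also give
$$\int t|f|^2=\sum_{n<N}|c_n|^2u_n+\int t|R^Nf|^2 .$$
The last term tends to $0$, which proves the identity for the first moment. The statements in frequency follow by applying $\mathcal F$.

To prove (13), let $q(h)=\mathrm{Im}\int t\,h'\bar h$, so that $q(g_n)=u_n\xi_n=\iint t\omega\,Wg_n$. Let $r=R^{n+1}f$. An integration by parts, together with $\langle r,g_n\rangle=0$, gives
$$q(R^nf)-q(r)-|c_n|^2u_n\xi_n=2\,\mathrm{Im}\Big(c_n\int t\,g_n'\,\bar r\Big).$$
In the variable $y$ of Lemma 3,
$$t\,g_n'=(u_n+\sigma_ny)\Big(i\xi_n-\frac y{2\sigma_n}\Big)g_n .$$
Since $M_0=M_1=0$, only the term $-y^2g_n/2$ contributes. The difference above is therefore $|c_n|^2\,\mathrm{Im}\,M_2$, whose modulus is at most $|c_n|^2$. We sum over $n$ and use $|q(R^Nf)|\le\|tR^Nf\|\,\|(R^Nf)'\|\to0$. □

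## Appendix C: *Proof of Theorem 3 and Corollary 1*

We define the rescaled length of $g_n$ by
$$\rho_n=\varepsilon s_n\ \text{ if }s_n\ge1,\qquad\rho_n=2\pi\varepsilon/s_n\ \text{ if }s_n<1 .$$
A real function $a\in C_c^\infty(\mathbf R^2)$ has *horizontal type* $(L,\eta)$ if each section $a(\cdot,\omega)$ has total variation at most $2$, has a derivative bounded by $L$, and is supported in an interval of length $\eta$. The vertical type is defined in the same way. Let
$$\Phi_{L,\eta}(\rho)=\min\big(1,\ L\rho,\ \sqrt{\eta/\rho}\,\big).$$
This function is continuous on $[0,\infty]$ and vanishes at both ends.

**Lemma 4** *Let $a$ have horizontal type $(L,\eta)$ and vertical type $(L',\eta')$. There is a constant $C_a$ such that, for every $f\in\mathbf L^2(\mathbf R)$ and $0<\varepsilon\le1$,*
$$\Big|\iint a(\varepsilon t,\varepsilon\omega)(Wf-Ef)\Big|\le\frac C\alpha\sum_n|c_n|^2\big(\Phi_{L,\eta}+\Phi_{L',\eta'}\big)(\rho_n)+\frac{C_a\varepsilon}\alpha\|f\|^2 .$$

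Proof: we write $a(t,\omega)=\iint b(p,q)e^{i(pt+q\omega)}dp\,dq$ with $b\in\mathcal S(\mathbf R^2)$. We define
$$U_{p,\tau}h(t)=e^{ip(t+\tau/2)}h(t+\tau),\qquad A=\iint b(p,q)\,U_{\varepsilon p,\varepsilon q}\,dp\,dq .$$
The operator $A$ is bounded and self-adjoint, and
$$\langle Ah,h\rangle=\iint a(\varepsilon t,\varepsilon\omega)\,Wh .\tag{19}$$
Since $R^Nf\to0$, the integral in the lemma equals $\sum_n\Delta_n$, where
$$\Delta_n=2\,\mathrm{Re}\,\big(c_n\langle Ag_n,R^{n+1}f\rangle\big).$$

Suppose first that $s_n\ge1$. With the notations $G$, $r$ and $\xi$ of Appendix A,
$$U_{p,\tau}g_n(t)-e^{i(pt+\xi\tau)}g_n(t)=e^{i\xi\tau}e^{i(\xi+p)t}\Big[(e^{ip\tau/2}-1)\,G(t+\tau)+\int_0^\tau G'(t+v)\,dv\Big].\tag{20}$$
The first term is an atom multiplied by a factor of modulus at most $|p\tau|/2$. For the second term, an integration by parts and Lemma 1 show that, for all $v$ and $\zeta$,
$$\Big|\int G'(t+v)e^{i\zeta t}\,\bar r(t)\,dt\Big|\le\tfrac52\|r\|_{\mathcal D}\int|G''(t)|\sqrt{|t-u_n|}\,dt\le\frac C{s_n}\|r\|_{\mathcal D}.$$
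The inner product of (20) with $r$ is thus bounded by $C(|p\tau|+|\tau|)\|r\|_{\mathcal D}$. We replace $(p,\tau)$ by $(\varepsilon p,\varepsilon q)$, integrate against $b$, and use (6). This gives
$$\Big|\Delta_n-\int\psi\,I_n\Big|\le\frac{C_a\varepsilon}\alpha|c_n|^2,\qquad\psi(t)=a(\varepsilon t,\varepsilon\xi_n).$$

We now bound $\int\psi I_n=-\int\psi'J_n$ in three ways.

- Since $\|\psi'\|_1\le2$, estimate (7) gives the bound $20\alpha^{-1}|c_n|^2$.
- Since $\|\psi'\|_\infty\le\varepsilon L$, estimate (7) gives the bound $10\alpha^{-1}|c_n|^2L\rho_n$.
- Since $\int\psi'=0$, we may subtract from $J_n$ its value at a point of the support of $\psi$. This support lies in an interval of length $\eta/\varepsilon$, so (8) gives the bound $72\alpha^{-1}|c_n|^2\sqrt{\eta/\rho_n}$.

Hence $|\int\psi I_n|\le C\alpha^{-1}|c_n|^2\Phi_{L,\eta}(\rho_n)$.

If $s_n<1$, we apply the same argument to $\mathcal Fg_n$ and $\mathcal Fr$. The scale of $\mathcal Fg_n$ is $2\pi/s_n>1$. The operator $\mathcal FA\mathcal F^{-1}$ is associated with $a(-\omega,t)$, whose horizontal type is $(L',\eta')$. Summing over $n$ proves the lemma. □

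Let us prove Theorem 3. The measures $\sum_n|c_n|^2\delta_{\rho_n}$ have bounded mass on the compact space $[0,\infty]$. Along a subsequence, they converge weakly to a finite measure $\lambda$. Lemma 4 yields
$$\Big|\int a\,d\mu-\int a\,d\nu\Big|\le\frac C\alpha\int_{(0,\infty)}\big(\Phi_{L,\eta}+\Phi_{L',\eta'}\big)\,d\lambda .\tag{21}$$

Let $K$ be a strictly monotone arc and let $K_\delta=K+[-\delta,\delta]^2$. The horizontal and vertical sections of $K_\delta$ are intervals. Their lengths tend uniformly to $0$ with $\delta$, because the function that defines $K$ and its inverse are uniformly continuous.

Let $a_\delta$ be the convolution of $1_{K_{2\delta}}$ with a smooth probability density supported in $[-\delta,\delta]^2$. It equals $1$ on $K$, takes values in $[0,1]$, and is supported in $K_{3\delta}$. Each of its sections is an average of indicators of intervals, and so has variation at most $2$. Its types therefore satisfy $\eta,\eta'\to0$ as $\delta\to0$.

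By dominated convergence, the right side of (21) tends to $0$, and the left side tends to $|\mu(K)-\nu(K)|$. The two measures thus agree on $K$, and likewise on all its closed sub-arcs. These generate the Borel subsets of $K$ and are stable by intersection, so $\mu$ and $\nu$ agree on every such subset.

For the line $\omega=\omega_0$, we take
$$a_\delta(t,\omega)=\chi(\delta t)\,\chi\big((\omega-\omega_0)/\delta\big),$$
where $\chi\in C_c^\infty$ is even, non-increasing on $[0,\infty)$, and $\chi(0)=1$. Then $a_\delta$ tends pointwise to the indicator of the line, while $L\to0$ and $\eta'\to0$. The right side of (21) again tends to $0$. Vertical lines are treated symmetrically. □

To prove Corollary 1, we first recall the standard computation of $\mu$ [9]. The change of variable $x=\varepsilon t$ and the continuity of translations in $\mathbf L^2$ give, for fixed $(p,q)$,
$$\langle U_{\varepsilon p,\varepsilon q}f_\varepsilon,f_\varepsilon\rangle=\sum_{j,k}\int A_j\bar A_k\,e^{ipx}\,e^{iq(\phi_j'+\phi_k')/2}\,e^{i(\phi_j-\phi_k)/\varepsilon^2}dx+o(1).$$
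For $j\ne k$, the integral tends to $0$. This follows from the Riemann-Lebesgue lemma, with the variable $\phi_j-\phi_k$ on each interval where its derivative does not vanish. Integrating against $b$ and using (19) proves (16). The case $p=q=0$ gives $\|f_\varepsilon\|^2\to\mu(\mathbf R^2)$, and hence $\nu(\mathbf R^2)\le\mu(\mathbf R^2)$.

Let $\Sigma$ be the set of points $(t,\phi_j'(t))$ for which $\phi_j''(t)\neq0$. It is a countable union of strictly monotone arcs, so $\nu=\mu$ on its Borel subsets. The lines of the affine phases are disjoint, and each has the same mass $\|A_j\|^2$ for both measures.

The union of $\Sigma$ with these lines therefore has the same mass for $\nu$ and $\mu$. Since it carries $\mu$ and $\nu(\mathbf R^2)\le\mu(\mathbf R^2)$, it also carries $\nu$. If no phase is affine, every limit $\nu$ equals $\mu$. Since the total masses converge, the convergence extends to bounded continuous functions. □

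## Appendix D: *Proof of Theorems 4 and 5*

The dictionaries of Theorem 4 are regular. At $\gamma=(1,0,\xi)$, the space $T_\gamma$ is $e^{i\xi t}(V+iV')$, where $V$ and $V'$ are the real spans of $(g,g',tg')$ and of $(g,tg)$. Both families are independent, because $(b+ct)g'=ag$ has no non-zero Schwartz solution unless $a=b=c=0$. The other spaces $T_\gamma$ are obtained by dilation and translation.

**Lemma 5** *If a regular dictionary conserves $A$, then $Ag_\theta\in T_\theta$ for all $\theta$. The same conclusion holds under the hypothesis of Theorem 4.*

Proof: let $h\in\mathcal S$ satisfy $\mathrm{Re}\langle h,v\rangle=0$ for all $v\in T_\theta$, and let $f=g_\theta+\kappa h$ with $\kappa$ real. Then $\langle f,g_\theta\rangle=1$, and $\theta$ is a critical point of $\theta'\mapsto|\langle f,g_{\theta'}\rangle|^2$.

For $\kappa=0$, this function is $1-\|\Pi g_{\theta'}\|^2$, where $\Pi$ is the projector on the orthogonal complement of $g_\theta$. Its Hessian at $\theta$ is negative definite, by regularity. For small $\kappa$, the point $\theta$ is therefore a maximum on a neighborhood that does not depend on $\kappa$. Equation (18) then gives $\mathrm{Re}\langle Ag_\theta,h\rangle=0$.

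In the setting of Theorem 4, two distinct atoms are never collinear, and $\langle g_\theta,g_{\theta'}\rangle$ tends to $0$ at infinity. Outside the neighborhood, $|\langle g_\theta,g_{\theta'}\rangle|$ is thus bounded by a constant less than $1$, and $\theta$ is a global maximum for small $\kappa$. The atom $g_\theta$, followed by a pursuit of $\kappa h$ with $\alpha=1$, is then a pursuit of $f$ with $\alpha=1$. Subtracting the identities (17) for $f$ and $\kappa h$ gives again $\mathrm{Re}\langle Ag_\theta,h\rangle=0$.

This holds for every $h\in\mathcal S$ that is real-orthogonal to the finite dimensional space $T_\theta\subset\mathcal S$. Hence $Ag_\theta\in T_\theta$. □

*Proof of Theorem 4 (i).* The functions $e_z(t)=e^{-\pi t^2+zt}$, $z\in\mathbf C$, are multiples of the atoms of scale one. Lemma 5 gives
$$Ae_z=\big(p(z)+q(z)t+r(z)t^2\big)e_z,$$
with $p(z)$ and $q(z)$ complex, and $r(z)$ real. The left side is holomorphic in $z$. Evaluating it at three values of $t$ shows that $p$, $q$ and $r$ are entire, so $r$ is constant.

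For $B=A-rt^2$, a Gaussian integral gives
$$k(z,w)=\frac{\langle Be_z,e_w\rangle}{\langle e_z,e_w\rangle}=p(z)+q(z)\,\frac{z+\bar w}{4\pi}.$$
This function is affine in $\bar w$. Since $k(z,w)=\overline{k(w,z)}$, it is also affine in $z$. Such Hermitian functions form a real space of dimension four.

The function $k$ determines $B$, because the closed span of the $e_z$ contains the Hermite functions and is thus equal to $\mathcal S$. The four independent symmetric operators $1$, $t$, $\omega$ and $\omega^2+4\pi^2t^2$ each multiply $e_z$ by an affine function of $t$. Their functions $k$ therefore span this space, and $B$ is a real combination of them. □

*Proof of Theorem 4 (ii).* Let $A=t^2$. Lemma 5 at $\gamma=(1,u,0)$ gives $(t+u)^2g\in V$ for all $u$. Hence $V$ is spanned by $g$, $tg$ and $t^2g$. It follows that $g'=P_1g$ and $tg'=P_2g$, where $P_1$ and $P_2$ are polynomials of degree at most two. Since $tP_1=P_2$, the polynomial $P_1$ is affine, and $g$ is a Gaussian.

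Let $A=\omega^2$. At $\gamma=(1,0,\xi)$,
$$Ag_\gamma=e^{i\xi t}\big(\xi^2g-g''-2i\xi g'\big).$$
For $\xi\neq0$, Lemma 5 gives $g'\in V'$, and $g$ is again a Gaussian. □

*Proof of Theorem 5.* Let $\mathcal L$ be the real space of continuous complex-linear operators $B$ on $\mathcal S$ such that $Bg_\theta\in T_\theta$ for all $\theta$. It contains $P(t)$ and $Q(\omega)$, by Lemma 5.

We first show that $\mathcal L$ is closed under commutators. The map $\Psi(c,\theta)=c\,g_\theta$, defined for complex $c\neq0$, is an immersion whose tangent space is $c\,T_\theta$. Each $B\in\mathcal L$ thus defines a smooth vector field $X_B$ such that $X_B\Psi=B\Psi$. For $B,B'\in\mathcal L$, we have $X_BX_{B'}\Psi=B'B\Psi$. Therefore $[B',B]\Psi=[X_B,X_{B'}]\Psi$, which is a tangent vector.

Suppose that one of the two degrees is at least three. Applying $\mathcal F$ if necessary, we may assume that $\deg P\ge3$. Let $k=\deg Q\ge2$.

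Let $M$ be a complex polynomial with $\deg M\ge3$ and $M(t)\in\mathcal L$. Commuting $Q(\omega)$ with $M(t)$ a total of $k$ times gives a non-zero constant multiple of $M'(t)^k$. This polynomial belongs to $\mathcal L$, and its degree is $k(\deg M-1)>\deg M$.

Starting from $M=P$, we obtain polynomials of arbitrarily large degree in $\mathcal L$. Their products with $g_\theta$ are linearly independent and belong to $T_\theta$. This contradicts $\dim T_\theta=d+2$. □
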